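\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newcommand{\aX}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pods}{\mathcal{P}}
\newcommand{\win}{\operatorname{win}}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\title{The Exact Coalition Size Needed for Bidder Feedback\\ in Video Pod Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a first-price auction, an exchange may tell each winner how far it could lower its bid, and each loser how far it could raise it. Lahaie, Schaeffer and Zhou showed that the valid feedback which keeps the allocation optimal, whichever bidders act on it, is the \emph{bicore}. This polytope has a constraint for every pair of disjoint coalitions. We determine exactly how many bidders a constraint must involve, in the worst case, in video pod auctions with position-specific bids, a duration cap and pairwise exclusions. The answer is an explicit function of the exclusion graph and the longest ad duration $D$, with durations counted in integer units. Without exclusions it equals $\max\{3D-1,4D-6\}$, and it falls to $\max\{2,2D-1\}$ if bids are also uniform across positions. For 15s and 30s ads these values are five and three, however many ads compete. For bounded durations and a fixed exclusion graph, we obtain a linear program of polynomial size for the bicore. We also find the largest fraction of VCG feedback that is always safe to send.
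\end{abstract}

\section{Introduction}

Ad exchanges that run first-price auctions report a minimum-bid-to-win, which advertisers use to tune their bids. Video advertising complicates this practice. A whole commercial break, or \emph{pod}, is sold at once, subject to a cap on its duration and to exclusions between competing advertisers. Several ads win, and a bid update that is harmless on its own can overturn the allocation when combined with others.

\citet{lsz} model feedback as a discount for each winner and a raise for each loser. Their main theorem identifies the feedback that preserves the optimal allocations under updates by every coalition as the \emph{bicore} of a bicooperative game. With $n$ bidders the bicore has $3^n$ constraints, and the right-hand side of each is the value of another allocation problem. The authors name these two facts as the obstacles to using it, and suggest choosing a small family of constraints from data. In this paper we ask when the constraints of small coalitions imply all the others.

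To see what is at stake, consider a 60s pod with three positions. A 30s ad bids 28 and a 15s ad bids 16 for the first position. A 30s ad bids 24 and a 15s ad bids 16 for the second. A fifth ad, 30s long, bids 16 for the third. The optimal pod takes the bids of 28 and 24, for a total of 52. The other three ads together bid 48, and every other pod is worth at most 44. Suppose each winner is told that it may discount by 1, and each loser that it may raise by 1. Any four bidders can follow this advice and the allocation stays optimal. If all five do, it is beaten by 51 to 50.

One might expect longer pods to produce ever larger examples of this kind. We show that they do not: with 15s and 30s ads and no exclusions, feedback that is safe for every five bidders is safe for all. A single exclusion raises this number to nine.

\paragraph{Our contributions.}
Let durations lie in $\{1,\dots,D\}$, and let $G$ be the graph of exclusions. For disjoint independent sets $U,W$ of $G$, let $\rho(U,W)$ be the number of edges in a spanning forest of the subgraph induced on $U\cup W$. Define
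\[
\rho(G)=\max_{U,W}\rho(U,W),\qquad
\Phi(G,D)=\max_{U,W}\Big\{(2D+1)\big(\rho(U,W)+1\big)-|W|\Big\},
\]
\begin{equation}\label{eq:kappa}
\kappa(G,D)=\begin{cases}
2\rho(G)+2 & \text{if } D=1,\\
\max\{3D-1,\ 4D-6,\ \Phi(G,D)\} & \text{if } D\ge2.
\end{cases}
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that in pod auctions the words ``every coalition'' in the characterization of \citet{lsz} can be replaced by ``every coalition of at most $\kappa(G,D)$ bidders''. This holds for all bids, any number of positions, any duration cap, and any number of further ads without exclusions. For every $G$ and every $D$, no smaller number works.

On the way we show that their characterization holds separately for each coalition size, in arbitrary environments and without their agent-free-disposal assumption (Theorem~\ref{thm:levels}).

The main result addresses both computational obstacles. Given one optimal allocation, the bicore is described by $O(n^{\kappa})$ inequalities whose right-hand sides need only bipartite matchings. In addition, feedback computed from coalitions of size at most $k\le\kappa$ becomes safe for all coalitions when scaled by $k/\kappa$, and this factor is optimal. The case $k=1$ covers VCG feedback.

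When bids are uniform across positions, we find the exact coalition size without exclusions and with exclusions by advertiser category. For other exclusion graphs in the uniform case we give upper and lower bounds, which do not match (Theorem~\ref{thm:uniform}).

\paragraph{Incentives.}
As in \citet{lsz}, feedback depends only on the submitted bids. We make no claims about strategic behavior.

\paragraph{Related Work.}
The closest work is \citet{lsz}. Building on \citet{ss}, they give a compact description of the bicore for the assignment problem, that is, for pods with no exclusions and no binding duration cap. We are not aware of earlier bounds on coalition size for the bicore once those constraints are present.

For the ordinary core of an auction, the large number of constraints is usually handled by repeated calls to a winner determination solver \citep{dr,niazadeh}, as \citet{goetz} do for TV advertising. \citet{fritsch} use conflict graphs to identify auctions with a single effective core constraint.

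Our reduction to local exchanges follows the idea of test sets in integer programming \citep{graver}. Its counterparts in economics are the single improvement property \citep{gs} and its relaxation by \citet{nv}. Bounds on exchanges under arithmetic side constraints are known for matroids \citep{erw,lox}, but the winner sets of a pod with exclusions need not form a matroid, even without the duration cap.

The arithmetic we need concerns minimal zero-sum sequences of integers. The classical length bound is due to \citet{lambert}, and we use its refinement by \citet{sissokho}. Our argument for uniform bids without exclusions adapts that of \citet{dgs} for primitive partition identities, and our use of the Steinitz lemma follows \citet{ew}. The role of connected bipartite subgraphs goes back to the description of adjacent independent sets by \citet{chvatal}. The new step is to find the largest irreducible exchange when positions, exclusions and durations interact.

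\paragraph{Outline.}
Section~\ref{sec:model} gives the model. Section~\ref{sec:general} treats small coalitions in general environments. Section~\ref{sec:pods} proves the main result and draws its consequences for feedback policies. Section~\ref{sec:uniform} covers uniform bids, and Section~\ref{sec:conclusion} concludes.

\section{Model and Preliminaries}\label{sec:model}

We use the model of \citet{lsz}. There is a set $N$ of $n$ agents and a finite set $\aX$ of allocations. The \emph{winner set} $\win(x)$ consists of the agents with positive value for $x$, and every agent wins in some allocation. Agent $i$ bids $b_i(x)\ge0$, with $b_i(x)=0$ when $i\notin\win(x)$. An allocation is \emph{optimal} if it maximizes the total bid, and $V^*$ denotes the maximum. For a vector $z$ we write $z(S)=\sum_{i\in S}z_i$.

\paragraph{Bid updating.}
\emph{Feedback} is a pair $(\pi,\mu)$ of non-negative vectors. An agent that discounts by $\pi_i$ bids $\max\{b_i(x)-\pi_i,0\}$. An agent that raises by $\mu_i$ bids $b_i(x)+\mu_i$ where $b_i(x)>0$, any amount in $[0,\mu_i]$ on the other allocations in which it wins, and zero elsewhere. Values enter only through winner sets, so raises are not truncated at an agent's value.

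Feedback is \emph{valid} if, for every optimal $x^*$, we have $\pi_i\le b_i(x^*)$ for all $i$ and $\mu_i=0$ for all $i\in\win(x^*)$. In particular, no agent receives both a positive discount and a positive raise.

\begin{definition}
Feedback is \emph{$k$-safe} if it is valid and the following holds for all disjoint $S,T\subseteq N$ with $|S|+|T|\le k$. When the agents in $S$ discount and those in $T$ raise, in any permitted way, every optimal allocation remains optimal. Feedback is \emph{safe} if it is $n$-safe.
\end{definition}

\paragraph{The bicore.}
For disjoint $S,T\subseteq N$ define the \emph{gap}
\begin{equation}\label{eq:gap}
g(S,T)=V^*-\max\Big\{\sum_{i\notin S}b_i(x)\ :\ x\in\aX,\ T\subseteq\win(x)\Big\},
\end{equation}
which is $+\infty$ if no such $x$ exists. The gap is non-negative and non-decreasing in both arguments. For $k\ge1$ let
\[
\C^k=\big\{(\pi,\mu)\ge0\ :\ \pi(S)+\mu(T)\le g(S,T)\ \text{ for all disjoint $S,T$ with } |S|+|T|\le k\big\}.
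\]
The \emph{bicore} is $\C=\C^n$.\footnote{The pairs must be disjoint, as in the definition of a bicooperative game. Allowing $S=T=\{i\}$ would force a zero discount on every winner.} At the other extreme, $\C^1$ is a box. Its largest point is \emph{VCG feedback}, given by $\pi_i=g(\{i\},\emptyset)$ and $\mu_i=g(\emptyset,\{i\})$.

\paragraph{Pod auctions.}
In a pod auction each agent $i$ has one ad of duration $d_i\in\{1,\dots,D\}$, a set of positions that it values, and a non-negative bid for each of those positions. The unit of time is arbitrary, so 15s and 30s ads correspond to $D=2$. An allocation matches some ads to distinct positions that they value, and positions may stay empty. The matched ads are the winners. Their total duration must not exceed a cap $L$, and no two of them may be adjacent in the \emph{exclusion graph}.

For a finite graph $G$, let $\Pods(G,D)$ be the class of pod auctions whose exclusion graph consists of an induced subgraph of $G$ and any number of isolated vertices. Thus $G$ records the exclusions registered with the exchange, and any of those advertisers may take part, along with any number of unrestricted ones.

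\paragraph{Zero-sum sequences.}
A nonempty sequence of integers, or of integer vectors, is \emph{minimal zero-sum} if it sums to zero and no nonempty proper subsequence does. A minimal zero-sum sequence that contains a zero has no other terms. We use the following result.

\begin{lemma}[\citealp{sissokho}]\label{lem:sissokho}
If a minimal zero-sum sequence of integers has $p\ge1$ positive terms with sum $\sigma$, and $q$ negative terms, then $pq\le\sigma$.
\end{lemma}

\section{Updates by Small Coalitions}\label{sec:general}

\subsection{Safety and Coalition Size}

We first confirm that $\C^k$ has the intended meaning. The case $k=n$ of the next result is Theorem~2 of \citet{lsz}, without their agent-free-disposal assumption. The proof follows theirs, keeping track of coalition sizes and using non-negativity of bids in place of that assumption.

\begin{theorem}\label{thm:levels}
In any environment and for any $k\ge1$, feedback lies in $\C^k$ if and only if it is $k$-safe.
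\end{theorem}

\begin{proof}
Note first that under valid feedback, after $S$ discounts and $T$ raises, every originally optimal allocation has total bid $V^*-\pi(S)$.

$(\Rightarrow)$ Let $x^*$ be optimal. Taking $x=x^*$ in~\eqref{eq:gap} gives $g(\{i\},\emptyset)\le b_i(x^*)$ for all $i$, and $g(\emptyset,\{i\})=0$ for $i\in\win(x^*)$. So the feedback is valid.

Now fix disjoint $S,T$ with $|S|+|T|\le k$, and an allocation $x$. Let $S'=\{i\in S:b_i(x)<\pi_i\}$ and $T'=T\cap\win(x)$. The updated total bid of $x$ is at most
\[
\sum_{i\notin S'}b_i(x)-\pi(S\setminus S')+\mu(T')
\ \le\ V^*-g(S',T')-\pi(S\setminus S')+\mu(T')
\ \le\ V^*-\pi(S),
\]
where the last step is the constraint for $(S',T')$.

$(\Leftarrow)$ Fix such $S,T$ with finite gap, and let $x$ attain the maximum in~\eqref{eq:gap}. Let $S$ discount, and let each $i\in T$ raise by the full $\mu_i$ wherever it wins. Discounted bids are non-negative, so the updated total bid of $x$ is at least $V^*-g(S,T)+\mu(T)$. By $k$-safety this is at most $V^*-\pi(S)$.
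\end{proof}

\subsection{Irreducible Pairs}

Call $B\subseteq N$ \emph{feasible} if it is the winner set of some allocation, and let $f(B)$ be the largest total bid of such an allocation. Pod auctions have the following property, since an ad can simply be dropped.

\begin{property}[Removal]
For every $x\in\aX$ and $S\subseteq N$ there is $x'\in\aX$ with $\win(x')=\win(x)\setminus S$ and $b_i(x')\ge b_i(x)$ for all $i\notin S$.
\end{property}

\noindent Under this property,
\begin{equation}\label{eq:gap-f}
g(S,T)=V^*-\max\{f(B)\ :\ B\text{ feasible},\ T\subseteq B,\ B\cap S=\emptyset\}.
\end{equation}

\begin{definition}
A pair $(A,B)$ of distinct feasible sets is \emph{reducible} if there is a nonempty proper subset $Q$ of the symmetric difference $A\sd B$ such that $A\sd Q$ and $B\sd Q$ are feasible and
\begin{equation}\label{eq:reduce}
f(A\sd Q)+f(B\sd Q)\ \ge\ f(A)+f(B).
\end{equation}
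Otherwise it is \emph{irreducible}.
\end{definition}

\begin{lemma}\label{lem:local}
Assume the removal property, and let $A$ be the winner set of an optimal allocation. Let $k\ge1$, and suppose that $|A\sd B|\le k$ whenever $(A,B)$ is irreducible. Then $\C^k=\C$. Moreover, this set consists of the feedback such that $\pi$ vanishes outside $A$, $\mu$ vanishes on $A$, and
\begin{equation}\label{eq:local}
\pi(A\setminus B)+\mu(B\setminus A)\ \le\ f(A)-f(B)
\end{equation}
for all feasible $B$ with $|A\sd B|\le k$.
\end{lemma}

\begin{proof}
Clearly $\C\subseteq\C^k$. Feedback in $\C^k$ satisfies the listed conditions, by validity and by~\eqref{eq:gap-f} with $S=A\setminus B$ and $T=B\setminus A$. It remains to show that these conditions imply membership in $\C$.

Put $z=\pi+\mu$, so that the left side of~\eqref{eq:local} is $z(A\sd B)$. We prove~\eqref{eq:local} for all feasible $B$ by induction on $|A\sd B|$. If this size exceeds $k$, then $(A,B)$ is reducible by some $Q$. The sets $A\sd Q$ and $B\sd Q$ differ from $A$ in $Q$ and in $(A\sd B)\setminus Q$, respectively. Adding their inequalities and using~\eqref{eq:reduce} gives
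\[
z(A\sd B)\ \le\ 2f(A)-f(A\sd Q)-f(B\sd Q)\ \le\ f(A)-f(B).
\]
Finally, take disjoint $S,T$ with finite gap, and let $B$ attain the maximum in~\eqref{eq:gap-f}. Then $S\cap A\subseteq A\setminus B$ and $T\setminus A\subseteq B\setminus A$. Hence $\pi(S)+\mu(T)\le z(A\sd B)\le f(A)-f(B)=g(S,T)$.
\end{proof}

\section{Pod Auctions}\label{sec:pods}

Fix $G$ and $D$, and abbreviate $\kappa=\kappa(G,D)$ and $\Phi=\Phi(G,D)$. We first translate the question of coalition size into an extremal problem about bipartite graphs, and then solve that problem.

\subsection{Exchange Diagrams}

An ad that leaves the pod and an ad that enters can be tied together in two ways. They may exclude each other, or the entering ad may need the departure to free a position, possibly through a chain of moves by other ads.

\begin{definition}
A \emph{diagram} is a bipartite graph whose two sides are called \emph{out-ads} and \emph{in-ads}, with a duration in $\{1,\dots,D\}$ for each ad. Its edge set is the union of two parts:
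\begin{itemize}
\item \emph{exclusions}, which form an induced subgraph of $G$ together with isolated vertices;
\item \emph{links}, which form a matching.
\end{itemize}
Its connected components are \emph{blocks}. The \emph{change} of a set of ads is the total duration of its in-ads minus that of its out-ads. The diagram is \emph{primitive} if the changes of its blocks form a minimal zero-sum sequence.
\end{definition}

\begin{lemma}\label{lem:to-diagram}
If $(A,B)$ is an irreducible pair of an auction in $\Pods(G,D)$, then there is a primitive diagram with at least $|A\sd B|$ ads.
\end{lemma}

\begin{proof}
Let $M_A,M_B$ be matchings of ads to positions that attain $f(A),f(B)$. Their symmetric difference consists of alternating paths and cycles, and the ads of degree one in it are exactly those of $A\sd B$. A path with ads at both ends has even length, so it joins an ad of $A\setminus B$ to an ad of $B\setminus A$. Link these two ads. Since $A$ and $B$ are independent, every exclusion within $A\cup B$ also joins $A\setminus B$ to $B\setminus A$. We thus have a diagram with out-ads $A\setminus B$ and in-ads $B\setminus A$. Its total change is $\tau=d(B)-d(A)$.

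Let $Q$ be a union of blocks. Switch $M_A$ and $M_B$ along every path that has an end in $Q$. This gives matchings that cover exactly the ads $A\sd Q$ and $B\sd Q$, with combined bid $f(A)+f(B)$. Both sets are independent, because each takes only one side of every block. If the change of $Q$ lies between $0$ and $\tau$ inclusive, then both sets have durations between $d(A)$ and $d(B)$. They are then feasible and satisfy~\eqref{eq:reduce}. Irreducibility therefore gives:
\begin{equation}\label{eq:unsplit}
\text{no nonempty proper union of blocks has change between $0$ and $\tau$ inclusive.}
\end{equation}

Now \emph{pad} the diagram by adding $|\tau|$ isolated ads of duration 1 to the side with smaller total duration. The total change becomes zero. In any collection of blocks with zero change, the original blocks contribute between $0$ and $\tau$. By~\eqref{eq:unsplit}, the collection contains none or all of them, and it then contains none or all of the new ads accordingly. So the padded diagram is primitive.
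\end{proof}

Conversely, every primitive diagram yields an auction that needs a constraint on all of its ads.

\begin{lemma}\label{lem:from-diagram}
Given a primitive diagram with $s$ ads, there is an auction in $\Pods(G,D)$ with $s$ agents and the following property. For every $k\ge1$, some $(\pi,\mu)\in\C^k$ has $t(\pi,\mu)\notin\C$ for all $t>k/s$. In particular, $\C^k\ne\C$ for $k<s$.
\end{lemma}

\begin{proof}
Let $A$ be the out-ads and $B$ the in-ads, and set $L=d(A)=d(B)$. Create one position for each link, valued only by its two ends, and a private position for every other ad. The feasible sets are the independent sets of the diagram that have duration at most $L$.

Let each ad bid its duration plus its degree in the diagram. A feasible set is then worth its duration plus the number of edges it covers. This is at most $M=L+e$, where $e$ is the number of edges. Equality requires duration $L$, and it requires the set to cover every edge, which means taking exactly one side of every block. By primitivity, only $A$ and $B$ achieve it. Every other feasible set is worth at most $M-1$.

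Add $1/2$ to the bid of one out-ad. Now $f(A)=M+1/2$, $f(B)=M$, and all other feasible sets are worth less than $M$. Set $\pi_i=1/(2k)$ on $A$ and $\mu_i=1/(2k)$ on $B$, with all other entries zero.

If $\pi(S)+\mu(T)>0$, then $S$ meets $A$ or $T$ meets $B$. The set $A$ is then excluded from the maximum in~\eqref{eq:gap-f}, so $g(S,T)\ge1/2$. Hence $(\pi,\mu)\in\C^k$. On the other hand, $\pi(A)+\mu(B)=s/(2k)$, while $g(A,B)=1/2$.
\end{proof}

\subsection{The Largest Primitive Diagram}

\begin{lemma}\label{lem:upper}
A primitive diagram has at most $\kappa$ ads.
\end{lemma}

\begin{proof}
Adding isolated vertices to $G$ changes neither $\rho(G)$ nor $\Phi$, so we may regard every ad as a vertex of $G$. Let block $j$ have $u_j$ in-ads, $w_j$ out-ads, size $s_j=u_j+w_j$ and change $\delta_j$. Let $\rho_j$ be the number of edges in a spanning forest of its exclusions. Put $s=\sum_js_j$ and $\rho=\sum_j\rho_j$, so that $\rho\le\rho(G)$.

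Block $j$ is connected by its forest together with at most $\min\{u_j,w_j\}$ links. Thus $u_j+w_j-1\le\rho_j+\min\{u_j,w_j\}$, that is,
\begin{equation}\label{eq:sides}
\max\{u_j,w_j\}\le\rho_j+1.
\end{equation}
Also $\delta_j\le Du_j-w_j$ and $-\delta_j\le Dw_j-u_j$. It follows that
\begin{equation}\label{eq:block}
s_j\le2(\rho_j+1),\qquad s_j+|\delta_j|\le(D+1)(\rho_j+1).
\end{equation}
At most $\rho_j$ out-ads of block $j$ meet an exclusion, because each of them meets a different forest edge. Taking $U$ and $W$ to be the in-ads and out-ads that meet an exclusion, we get
\begin{equation}\label{eq:phi-lower}
\Phi\ \ge\ (2D+1)(\rho+1)-\rho\ =\ 2D+1+2D\rho.
\end{equation}

If some $\delta_j$ is zero, there is only one block, and $s\le2(\rho+1)\le\kappa$. Otherwise let there be $p$ blocks with positive change and $q$ with negative change. Exchanging the two sides if necessary, assume $p\le q$. Let $\sigma$ be the sum of the positive changes, so that $\sigma\ge pq$ by Lemma~\ref{lem:sissokho}.

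Summing the first inequality of~\eqref{eq:block} over all blocks gives~\eqref{eq:plain} below. Using the second inequality on the positive blocks, and the first on the negative blocks, gives~\eqref{eq:mixed}:
\begin{align}
s&\le2(p+q+\rho),\label{eq:plain}\\
s&\le(D+1)(p+\rho)-(p-2)q.\label{eq:mixed}
\end{align}

\medskip\noindent\textbf{Case 1: $D=1$.}
Summing the second inequality of~\eqref{eq:block} over all blocks gives $s\le2(p+q+\rho)-2pq$. This is at most $2\rho+2$, because $(p-1)(q-1)\ge0$.

\medskip\noindent\textbf{Case 2: $D\ge2$ and $p=1$.}
Let block 1 be the positive block, and put $\rho'=\rho-\rho_1$. We have $q\le\delta_1\le Du_1-w_1$. By~\eqref{eq:sides} and~\eqref{eq:block},
\[
s\ \le\ u_1+w_1+2q+2\rho'\ \le\ (2D+1)(\rho_1+1)-w_1+2\rho'\ \le\ (2D+1)(\rho+1)-(w_1+\rho').
\]
Take all of block 1, together with the ads of other blocks that meet an exclusion. Let $U$ and $W$ be the in-ads and out-ads among them. Then $\rho(U,W)=\rho$ and $|W|\le w_1+\rho'$, so $s\le\Phi$.

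\medskip\noindent\textbf{Case 3: $D\ge2$, $p\ge2$ and $\rho\ge1$.}
Recalling that $p\le q$, we have
\[
s\le\begin{cases}
(D+1)(\rho+2)&\text{if } q\ge D+1,\ \text{by~\eqref{eq:mixed}},\\
3D+(D+1)\rho&\text{if } q=D,\ \text{by~\eqref{eq:mixed}},\\
4D-4+2\rho&\text{if } q\le D-1,\ \text{by~\eqref{eq:plain}}.
\end{cases}
\]
Each bound is at most $4D+1$ at $\rho=1$, and has slope at most $2D$ in $\rho$. Hence $s\le\Phi$ by~\eqref{eq:phi-lower}.

\medskip\noindent\textbf{Case 4: $D\ge2$, $p\ge2$ and $\rho=0$.}
Every block is now a single ad or a linked pair. So $|\delta_j|\le D$, with equality only for single ads. From $pq\le\sigma\le pD$ we get $q\le D$. There are at least four blocks, so by minimality no two changes sum to zero.

If $q=D$, then $\sigma=pD$, and all positive changes equal $D$. All negative changes then have absolute value at most $D-1$. So $pq\le\sigma\le(D-1)q$, and~\eqref{eq:mixed} gives $s\le p+2D\le3D-1$.

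If $q\le D-1$ and $p\le D-2$, then~\eqref{eq:plain} gives $s\le4D-6$.

The remaining possibility is $p=q=D-1$, with $D\ge3$. For one of the two signs, no change has absolute value $D$. Since $\sigma\ge(D-1)^2$, all changes of that sign have absolute value $D-1$. The absolute values of the other sign therefore average $D-1$, and none of them equals $D-1$. At least half of them must equal $D$, and those blocks are single ads. Hence
\[
s\le4(D-1)-\lceil(D-1)/2\rceil.
\]
This equals $7\le3D-1$ for $D=3$, and it is at most $4D-6$ for $D\ge4$.
\end{proof}

\begin{lemma}\label{lem:lower}
There is a primitive diagram with exactly $\kappa$ ads.
\end{lemma}

\begin{proof}
Write $a\to a'$ for a block made of an out-ad of duration $a$ linked to an in-ad of duration $a'$.

Suppose first that $G$ has no edges, so that $\rho(G)=0$ and $\Phi=2D+1$. For $D=1$ take the single block $1\to1$. For $D\ge2$ we have $\Phi\le3D-1$, and we use one of two diagrams.
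\begin{itemize}
\item Take $D-1$ isolated in-ads of duration $D$, and $D$ blocks $D\to1$. This has $3D-1$ ads.
\item For $D\ge3$, take $D-2$ blocks $1\to D$, and $D-1$ blocks $D\to2$. This has $4D-6$ ads.
\end{itemize}
Both are primitive because consecutive integers are coprime.

Now suppose that $G$ has an edge. Then $\Phi\ge4D+1$, so $\kappa=\Phi$ for $D\ge2$. Choose $U,W$ attaining $\Phi$ if $D\ge2$, or attaining $\rho(G)$ if $D=1$, and put $\rho=\rho(U,W)\ge1$. After deleting isolated vertices, the subgraph induced on $U\cup W$ has components $H_1,\dots,H_t$, each of which meets both $U$ and $W$.

Make $U$ in-ads and $W$ out-ads. For each $j<t$, link an out-ad of $H_j$ to an in-ad of $H_{j+1}$. Link each remaining ad of $W$ to a new in-ad. The result is a single block with $|W|$ out-ads and $|U|+|W|-(t-1)=\rho+1$ in-ads.

If $D=1$, also link each unlinked in-ad to a new out-ad. This gives one block with zero change and $2\rho+2$ ads.

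If $D\ge2$, give the in-ads duration $D$ and the out-ads duration 1. The block has change $\delta=D(\rho+1)-|W|>0$. Add $\delta$ blocks $2\to1$. The diagram is primitive, and it has $(\rho+1)+|W|+2\delta=\Phi$ ads.
\end{proof}

\subsection{Main Characterization}

\begin{theorem}\label{thm:main}
Let $G$ be a finite graph, let $D\ge1$, and let $\kappa=\kappa(G,D)$ be given by~\eqref{eq:kappa}. For every auction in $\Pods(G,D)$ and all feedback $(\pi,\mu)$, the following are equivalent.
\begin{enumerate}
\item The feedback lies in the bicore.
\item The feedback is safe.
\item The feedback satisfies the bicore constraints that involve at most $\kappa$ agents.
\item The feedback is $\kappa$-safe.
\end{enumerate}
The number $\kappa$ is best possible for every $G$ and $D$: some auction in $\Pods(G,D)$ has feedback that is $(\kappa-1)$-safe but not safe.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:to-diagram} and~\ref{lem:upper}, every irreducible pair differs in at most $\kappa$ ads. Lemma~\ref{lem:local} gives $\C^\kappa=\C$, and Theorem~\ref{thm:levels} gives the other equivalences. Lemmas~\ref{lem:from-diagram} and~\ref{lem:lower} provide an auction with $\C^{\kappa-1}\ne\C$, so the last claim also follows from Theorem~\ref{thm:levels}.
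\end{proof}

\begin{example}\label{ex:categories}
{\em (Advertiser categories)} Suppose that ads in the same category exclude each other, and that $t\ge1$ categories have more than one member. Then $G$ is a disjoint union of cliques, and its induced bipartite subgraphs have at most one edge per clique. For $D\ge2$ this gives $\kappa=2D(t+1)+1$. A single exclusion among 15s and 30s ads gives $\kappa=9$.
\end{example}

\begin{example}
{\em (One exclusive advertiser)} Suppose that one advertiser excludes $t\ge1$ others, so that $G$ is a star. For $D\ge2$ the best choice takes $W$ to be the center and $U$ the leaves, and $\kappa=(2D+1)(t+1)-1$.
\end{example}

\subsection{Feedback Policies}

The bicore policy of \citet{lsz} maximizes $\pi(N)+\mu(N)$ over $\C$. Their core policy optimizes over the two slices $\mu=0$ and $\pi=0$. The following description serves for both.

\begin{corollary}\label{cor:lp}
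Given an auction in $\Pods(G,D)$ and one optimal allocation, the bicore can be written with $O(n^{\kappa})$ linear constraints, each requiring at most one bipartite matching computation. If $D$ and $\rho(G)$ are bounded, core and bicore feedback can therefore be computed from that allocation in polynomial time.
\end{corollary}

\begin{proof}
Use the description in Lemma~\ref{lem:local} with $k=\kappa$. For a given $B$, check its duration and exclusions directly. Then find a maximum-weight matching that covers exactly $B$, if there is one. The last claim holds because $\kappa\le\max\{4D,(2D+1)(\rho(G)+1)\}$.
\end{proof}

An exchange may prefer to use still smaller coalitions. We can say exactly how much it must then scale back its feedback.

\begin{corollary}\label{cor:scale}
For $1\le k\le\kappa$, every auction in $\Pods(G,D)$ satisfies $(k/\kappa)\,\C^k\subseteq\C$, and no larger factor works throughout the class. In particular, $1/\kappa$ is the largest fraction of VCG feedback that is always safe.
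\end{corollary}

\begin{proof}
Let $(\pi,\mu)\in\C^k$. By Theorem~\ref{thm:main}, it suffices to check the disjoint pairs $S,T$ for which $r=|S|+|T|$ satisfies $k<r\le\kappa$. Average the constraints of all $k$-element subsets of $S\cup T$. Since $g$ is monotone, this gives $(k/r)(\pi(S)+\mu(T))\le g(S,T)$, as required.

Optimality follows from Lemmas~\ref{lem:from-diagram} and~\ref{lem:lower}. The last claim holds because VCG feedback is the largest point of $\C^1$ and the bicore is downward closed.
\end{proof}

\section{Uniform Bids}\label{sec:uniform}

Bids are \emph{uniform} if every ad values all positions and bids the same amount for each. With $K$ positions, the feasible sets are then the independent sets with at most $K$ ads and duration at most $L$, and $f$ is additive on them. The simulations of \citet{lsz} use uniform bids and no exclusions.

Let $\kappa_u(G,D)$ be the least $k$ such that $\C^k=\C$ for all auctions in $\Pods(G,D)$ with uniform bids. Let $c(G)$ be the largest number of vertices in a connected induced bipartite subgraph of $G$, with $c(G)=1$ if $G$ has no edges.

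\begin{theorem}\label{thm:uniform}
Let $D\ge1$.
\begin{enumerate}
\item If $G$ has no edges, then $\kappa_u(G,D)=\max\{2,2D-1\}$.
\item If $G$ is a disjoint union of cliques, then $\kappa_u(G,D)\le\max\{3D-1,4D-6\}$. Equality holds if at least $2D-1$ of the cliques contain an edge.
\item For every $G$, with $c=c(G)$,
\[
\lceil c/2\rceil(D+1)\ \le\ \kappa_u(G,D)\ \le\ c\,(4c+1)(4cD+1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} If a diagram has no links, the auction of Lemma~\ref{lem:from-diagram} has one position per ad. Letting every ad place its bid on all positions changes neither the feasible sets nor $f$. It therefore suffices to give primitive diagrams without links.

For part 1 with $D\ge2$, take $D-1$ isolated in-ads of duration $D$, and $D$ isolated out-ads of duration $D-1$. For $D=1$ take one isolated ad on each side. For part 2, take the exclusion-free diagrams of Lemma~\ref{lem:lower}, and replace their links by exclusions from distinct cliques. There are at most $2D-1$ links to replace. For part 3, take a connected induced bipartite subgraph with sides of sizes $u\ge w$, where $u+w=c$. Make the first side in-ads of duration $D$ and the second out-ads of duration 1. Add $Du-w$ isolated out-ads of duration 1. The diagram is primitive and has $u(D+1)$ ads.

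\medskip
\emph{Upper bounds.} By Lemma~\ref{lem:local}, it suffices to bound $|A\sd B|$ for an irreducible pair. As $f$ is additive, there is no nonempty proper $Q\subset A\sd B$ for which $A\sd Q$ and $B\sd Q$ are both feasible.

We begin with part 2. Pair each ad of $A\setminus B$ with the ad of $B\setminus A$ in its clique, if there is one. Pair the remaining ads across the two sides until one side is exhausted. View the pairs as the links of a diagram without exclusions, and let $Q$ be a union of its blocks. The sets $A\sd Q$ and $B\sd Q$ are independent in the exclusion graph of the auction. Their sizes lie between $|A|$ and $|B|$, because all unpaired ads are on one side. Hence~\eqref{eq:unsplit} holds, and the padded diagram is primitive. Lemma~\ref{lem:upper}, applied to a graph with no edges, gives the bound.

In part 1 the same argument applies, and we are free to choose the pairing. Extend the shorter list of durations by zeros and sort both lists. This gives $a_1\le\dots\le a_r$ for $A\setminus B$ and $a'_1\le\dots\le a'_r$ for $B\setminus A$. Pair the entries with equal indices, so that $\delta_j=a'_j-a_j$. If $r=1$, then $|A\sd B|\le2$.

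If $r\ge2$, then~\eqref{eq:unsplit} shows that no change is zero and that both signs occur. Let $\delta_j=P$ be the largest change and $\delta_h=-P'$ the smallest. Padding preserves these extremes. By Lemma~\ref{lem:sissokho}, the padded sequence has at most $P$ negative terms and at most $P'$ positive terms, so $r\le P+P'$. If $j<h$, then $a_j<a'_j\le a'_h<a_h$. If $h<j$, then $a'_h<a_h\le a_j<a'_j$. In either case $P+P'$ is at most the range of the listed numbers. If no zeros were added, then $r\le D-1$ and $|A\sd B|\le2D-2$. Otherwise $r\le D$ and $|A\sd B|\le2r-1\le2D-1$.

For part 3, take the components of the exclusion graph on $A\sd B$. Each has at most $c$ ads. To each, assign the vector that records its change in the number of ads and its change in duration. These vectors lie in the box $R=[-c,c]\times[-cD,cD]$. By irreducibility, no nonempty proper subfamily has a sum lying coordinatewise between zero and the total. As in Lemma~\ref{lem:to-diagram}, cancelling the total with the fewest signed unit vectors yields a minimal zero-sum sequence in $R$.

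The Steinitz lemma states that vectors of norm at most 1 in an $m$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $m$ \citep{steinitz}. So we can keep all partial sums in $2R$. By minimality the nonempty partial sums are distinct. There are therefore at most $(4c+1)(4cD+1)$ components.
\end{proof}

Table~\ref{tab:values} collects some exact values. Categories and position-specific bids each have a limited effect when present alone. When both are present, the coalition size grows linearly with the number of categories. The three-ad Zero-VCG example of \citet{lsz} already attains the first entry of the table.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Bids & Exclusions & $D=2$ & $D=4$ & Any $D\ge2$\\
\midrule
Uniform & none & 3 & 7 & $2D-1$\\
Uniform & any number of categories & 5 & 11 & $\max\{3D-1,4D-6\}$\\
Per position & none & 5 & 11 & $\max\{3D-1,4D-6\}$\\
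Per position & $t\ge1$ categories & $4t+5$ & $8t+9$ & $2D(t+1)+1$\\
\bottomrule
\end{tabular}
\caption{Worst-case coalition size needed to describe the bicore. With a 15s unit, $D=2$ allows ads of up to 30s and $D=4$ allows ads of up to 60s.}
\label{tab:values}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We determined, for every exclusion graph and every bound on integer ad durations, the worst-case coalition size needed to characterize safe feedback in pod auctions with position-specific bids. The same number bounds the size of a linear program for the bicore, and it gives the exact factor by which VCG feedback can overshoot.

Two questions remain. For uniform bids with a general exclusion graph, Theorem~\ref{thm:uniform} shows that the coalition size is bounded exactly when $c(G)$ and $D$ are, but it leaves the precise value open. Also, our extremal auctions rely on carefully balanced durations and bids. It would be useful to learn from auction logs how often constraints near the worst-case size bind.

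\end{document}
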